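\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\tc}[1]{\textsc{Tri-Crit}\ensuremath{(#1)}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eopt}{E_{opt}}

\title{The energy--makespan trade-off for reliable scheduling of
  independent tasks on unrelated processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study how to run a set of independent tasks on unrelated
  processors that can change their speed and that suffer transient
  failures. Each task has its own bound on the probability of failure.
  To meet it, the task may be replicated on any number of processors,
  and executed up to $\rho$ times on each of them. Every execution is
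  charged in time and in energy. An $(\alpha,\beta)$-approximation
  algorithm meets all reliability bounds, uses at most $\alpha$ times
  the optimal energy for a deadline~$D$, and ends by time~$\beta D$.

  For every fixed finite~$\rho$, we prove that no such algorithm runs
  in polynomial time if $\beta<3$, or if $\beta\geq3$ and
  $\alpha<1+\frac{1}{\beta-2}$, unless P=NP. We match both bounds at
  once with a $(2+\varepsilon,3+\varepsilon)$-approximation algorithm,
  and for every large enough~$\beta$ we reach
  $\alpha=1+\frac{1}{\beta-2}+\beta^{-\beta/(5\rho)}$. When
  re-execution is unlimited, the term $\frac{1}{\beta-2}$ disappears:
  we reach $\alpha=1+\beta^{-\beta/5}$ for every large enough~$\beta$.
\end{abstract}

\section{Introduction}

Lowering the speed of a processor saves energy, but it also raises the
rate of transient failures \cite{Zhu04}. Reliability can be restored by
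running a task several times, either on one processor
(\emph{re-execution}) or on several (\emph{replication}). The extra
executions cost time and energy in turn, so that none of the three
criteria can be optimized separately.

Aupy and Benoit \cite{AB12} gave the first approximation algorithms for
this tri-criteria problem. They showed that for independent tasks the
deadline must be relaxed, and that a relaxation by a factor~$\beta$,
close to~$2$ or larger, brings the energy within a factor $1+1/\beta^2$
of the optimum. Their processors are identical, and a task is executed
at most twice.

We ask how much energy a given relaxation of the deadline can buy when
both restrictions are lifted. The processors are unrelated, and a task
may need many replicas. A schedule must then choose for each task (i)~a
set of processors that are reliable enough together; (ii)~a number of
executions on each of them; (iii)~the speeds of these executions.

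\paragraph{Related work.}
Our model extends those of \cite{AB12} and of Aupy, Benoit and
Robert~\cite{ABR11}. Replication under energy and reliability
constraints has mostly been handled by heuristics
\cite{Assayad11,Haque17}. In particular, Han et al.~\cite{Han20}
consider unrelated processors and any number of replicas. They minimize
the expected energy, whereas we follow \cite{AB12} and charge every
execution. We know of no earlier constant guarantee for the three
criteria on unrelated processors.

Without failures, the problem is classical. Lenstra, Shmoys and
Tardos~\cite{LST90} approximate the makespan within a factor~$2$, and
show that any factor below $3/2$ is NP-hard. Azar, Panigrahi and
Vardi~\cite{APV26} show that $2$ is optimal under the
Almost-Exponential Time Hypothesis. With assignment costs, which play
the role of energy, Lin and Vitter~\cite{LV92} obtained a
$(1+\varepsilon,2+1/\varepsilon)$-approximation. Shmoys and
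Tardos~\cite{ST93} then removed this trade-off with a
$(1,2)$-approximation.

The closest algorithm with failures is due to Crutchfield et
al.~\cite[Lemma~2]{CDFKS08}, who build on Lin and
Rajaraman~\cite{LR07}. They express reliability as a sum of logarithms,
and round a linear program through a flow, with a loss of about~$6$ in
the makespan. They assume unit execution times and unlimited
re-execution, and do not consider energy. With unit times and a unit
deadline, feasibility is the decision version of the Santa Claus
problem \cite{BD05,BS06}. Relaxing the deadline then amounts to
duplicating goods, as has been done for maximin shares \cite{BRS25}.
Splittable and malleable tasks also occupy several unrelated processors
\cite{Correa15,FMP19}, but these share the work of a task instead of
repeating it.

\paragraph{Main contributions.}
The model is defined in Section~\ref{sec.fw}. Tasks are independent,
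each has its own reliability bound, and each may be executed at most
$\rho$ times per processor. In Section~\ref{sec.bounded}, we prove the
following for every fixed finite~$\rho$.
\begin{itemize}
\item Unless P=NP, an $(\alpha,\beta)$-approximation requires
  $\beta\geq3$ and $\alpha\geq1+\frac1{\beta-2}$, even if each
  processor has a single speed (Theorem~\ref{thm.hard}).
\item There is a $(2+\varepsilon,3+\varepsilon)$-approximation
  algorithm (Theorem~\ref{thm.23}). The threshold for the makespan is
  therefore exactly~$3$, and the best energy ratio tends to~$2$ as
  $\beta$ decreases to~$3$.
\item For every large enough~$\beta$, the lower bound on~$\alpha$ is
  attained up to an additive $\beta^{-\beta/(5\rho)}$
  (Theorem~\ref{thm.curve}).
\end{itemize}
The curve $\alpha=1+\frac1{\beta-2}$ is that of Lin and Vitter. It can
be avoided when tasks do not fail, but with replication it becomes a
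lower bound. In Section~\ref{sec.unbounded}, we show that it can be
avoided again, for large~$\beta$, if re-execution is unlimited: the
energy ratio drops to $1+\beta^{-\beta/5}$ (Theorem~\ref{thm.inf}). All
the algorithms are deterministic.

\section{Framework}
\label{sec.fw}

There are $n$ independent tasks $T_1,\dots,T_n$ and $p$ processors
$P_1,\dots,P_p$. Task~$T_i$ has weight $w_{ik}>0$ on~$P_k$, and these
weights are arbitrary. An \emph{execution} of $T_i$ on~$P_k$ runs at
one speed $f\in[f_k^{\min},f_k^{\max}]$, where $f_k^{\min}>0$. A task
may use any number of processors, with at most $\rho$ executions on
each. Thus $\rho=1$ is pure replication, $\rho=2$ allows one
re-execution of each replica, and $\rho=\infty$ sets no limit.

\subsection{Makespan}

An execution of $T_i$ on $P_k$ at speed~$f$ takes time $w_{ik}/f$. The
\emph{load} of a processor is the total time of its executions, and the
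makespan is the largest load. Time is set aside for every execution,
whether or not another copy of the task succeeds.

\subsection{Reliability}

As in \cite{AB12}, we use the first-order form of the model
of~\cite{Zhu04}. The execution above fails with probability
\[
  q_{ik}(f)=\lambda_k\,e^{-d_kf}\,\frac{w_{ik}}{f},
\]
where $\lambda_k>0$ and $d_k\geq0$. This formula is meant for small
probabilities, and we assume throughout that $q_{ik}(f)\leq\frac12$.
Failures are independent, and the probability that all executions
of~$T_i$ fail must be at most a given $\theta_i\in(0,1)$.

The \emph{score} of an execution is
$-\ln q_{ik}(f)=d_kf+\ln f-\ln(\lambda_kw_{ik})$. The constraint says
that the scores of the executions of~$T_i$ add up to at least
$L_i=-\ln\theta_i$. A schedule is \emph{reliable} if this holds for
every task.

\subsection{Energy}

An execution of $T_i$ on $P_k$ at speed~$f$ consumes $w_{ik}f^2$, and
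the energy of a schedule is the sum over all executions. As functions
of the speed, the time is convex and decreasing, the energy is convex
and increasing, and the score is concave and increasing.

\subsection{Optimization problem}

Given a deadline~$D$, \tc{\rho} asks for a reliable schedule of
makespan at most~$D$ and of minimum energy~$\Eopt$. An
\emph{$(\alpha,\beta)$-approximation algorithm} runs in polynomial time
and, on every feasible instance, returns a reliable schedule of energy
at most $\alpha\Eopt$ and of makespan at most~$\beta D$. Reliability is
never relaxed.

Since every score is at least $\ln2$, no task needs more than
$\rho_0=\max_i\lceil\log_2(1/\theta_i)\rceil$ executions. Hence
\tc{\infty} has the same optimum as \tc{\rho_0}, and $\rho_0$ is
polynomial in the size of the input.

\begin{remark}
  The input is rational. We describe the algorithms with exact
  arithmetic on scores, but polynomially many bits suffice. Indeed, for
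  the rational speeds that we use, the total score of a task minus
  $L_i$ has the form $a+\ln b$, with $a$ and $b$ rationals of
  polynomial size. By Baker's theorem \cite{Baker77}, such a number is
  zero or at least $2^{-\mathrm{poly}}$ in absolute value. A small
  enough numerical error therefore cannot make a schedule unreliable,
  and its effect on the two ratios is absorbed by their error terms.
\end{remark}

\section{Bounded re-execution}
\label{sec.bounded}

In this section, $\rho$ is finite. We prove the lower bounds in
Section~\ref{sec.hard}. Section~\ref{sec.char} describes a fractional
relaxation and the tools used to round it. The two algorithms follow in
Sections~\ref{sec.23} and~\ref{sec.curve}.

\subsection{Inapproximability of \tc{\rho}}
\label{sec.hard}

\begin{theorem}
  \label{thm.hard}
  Fix an integer $\rho\geq1$ and constants $\alpha,\beta\geq1$. Suppose
  that $\beta<3$, or that $\beta\geq3$ and $\alpha<1+\frac1{\beta-2}$.
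  Then \tc{\rho} has no $(\alpha,\beta)$-approximation algorithm unless
  P=NP, even if each processor has a single speed.
\end{theorem}

In the reduction, a small task either stays on a reliable and costly
processor, or is replicated on a prescribed set of cheap ones. In a
good schedule, a fraction~$\kappa$ of these tasks is replicated. An
algorithm that replicates any noticeable fraction puts a
load~$1/\kappa$ on every processor of some group, and one processor of
each group must also run a large task.

We reduce from \textsc{Label Cover}. An instance is a simple biregular
bipartite graph with sides $U$ and~$V$, and a map
$\pi_{uv}:[R]\to[R]$ for each edge, where $[R]=\{1,\dots,R\}$. A
labeling $a:U\cup V\to[R]$ satisfies the edge $uv$ if
$\pi_{uv}(a(u))=a(v)$. For every $\sigma>0$ and every large enough
constant~$R$, it is NP-hard to distinguish instances where some
labeling satisfies all edges from instances where no labeling satisfies
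more than a fraction~$\sigma$ of them \cite{ALMSS98,Raz98}.

We borrow the biased long code of Dinur and Safra~\cite{DS05}, and the
comparison of many neighbors of one vertex from Feige~\cite{Feige98}.
Related gaps are known for discrepancy and balanced colorings
\cite{AGH17,GL18}. The additional unit of load comes from the next
lemma, whose proof is an entropy argument in the style of~\cite{IMR14}.

Fix a rational $\kappa\in(0,\frac12]$ and an integer $Q\geq8$. Let
$\gamma=1/Q$ and $\ell=1+\lceil\gamma^{-2}\ln(1/\gamma)\rceil$. Let
$\mu$ be the distribution on $\{0,1\}^R$ whose coordinates are
independent and equal to~$1$ with probability~$\kappa$.

\begin{lemma}
  \label{lem.entropy}
  Let $R>\ell$, and let $F\subseteq\{0,1\}^R$ satisfy
  $\mu(F)\geq\gamma$. There is a set $J(F)\subseteq[R]$ with
  $|J(F)|<\ell$ such that, for every $m\notin J(F)$, the distribution
  $\nu_{F,m}=\mu(\,\cdot\mid z\in F,\ z_m=0)$ is well defined and
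  \[
    \nu_{F,m}(z_a=1)\leq\kappa+4\gamma
    \qquad\text{for all } a\notin J(F).
  \]
\end{lemma}

\begin{proof}
  Let $\mu_F$ be $\mu$ conditioned on~$F$. Call a pair of distinct
  coordinates \emph{skewed} if its distributions under $\mu_F$ and
  $\mu$ are at total variation distance more than~$\gamma$. Let $J(F)$
  be the union of a maximal family of disjoint skewed pairs.

  The relative entropy of $\mu_F$ with respect to~$\mu$ is
  $\ln(1/\mu(F))\leq\ln(1/\gamma)$. Since $\mu$ is a product, this is
  at least the sum of the relative entropies of the marginals on
  disjoint pairs. By Pinsker's inequality, a skewed pair contributes at
  least $2\gamma^2$. Hence $|J(F)|\leq\gamma^{-2}\ln(1/\gamma)<\ell$.

  At least two coordinates lie outside $J(F)$, and no pair of them is
  skewed. For distinct $m,a\notin J(F)$, we get
  $\mu_F(z_m=0)\geq1-\kappa-\gamma\geq\frac38$, and
  \[
    \nu_{F,m}(z_a=1)\leq\frac{\kappa(1-\kappa)+\gamma}{1-\kappa-\gamma}
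    =\kappa+\frac{\gamma(1+\kappa)}{1-\kappa-\gamma}\leq\kappa+4\gamma .
  \]
  For $a=m$, the probability is zero.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm.hard}}]
Take a \textsc{Label Cover} instance with $\sigma<\gamma^Q/(Q\ell)^2$
and $R>\ell$. Fix a set $J(F)$ for each $F$ with $\mu(F)\geq\gamma$. A
\emph{test}~$\tau$ consists of a vertex $v\in V$, distinct neighbors
$u_1,\dots,u_Q$ of~$v$, labels $l_1,\dots,l_Q\in[R]$, and sets
$F_1,\dots,F_Q\subseteq\{0,1\}^R$ of measure at least~$\gamma$, such
that the sets
\[
  \pi_{u_qv}\bigl(J(F_q)\cup\{l_q\}\bigr),\qquad 1\leq q\leq Q,
\]
are pairwise disjoint. As $Q$ and $R$ are constants, all tests can be
listed in polynomial time.

\paragraph{The instance.}
Let $D=1+5\gamma/\kappa$ and $H=1+1/\kappa$. There is a \emph{home}
processor $A(u,l)$ for each $u\in U$ and $l\in[R]$. There is a
\emph{slow} processor $B(\tau,m)$ for each test~$\tau$ and each vector
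$m\in[R]^Q$ with $m_q\notin J(F_q)$ for all~$q$. Each processor has a
single speed, so we give the weights through the execution times.
\begin{itemize}
\item For each $u\in U$, a \emph{large} task takes time~$1$ on every
  $A(u,l)$.
\item For each test~$\tau$, a \emph{large} task takes time~$1$ on every
  $B(\tau,m)$.
\item For each $u\in U$, $l\in[R]$ and $z\in\{0,1\}^R$, a \emph{small}
  task $(u,l,z)$ takes time $\mu(z)/(1-\kappa)$ on its home $A(u,l)$.
  It takes time $\gamma\,\nu_{F_q,m_q}(z)/(\rho\kappa)$ on $B(\tau,m)$
  whenever $(u,l)=(u_q,l_q)$ in~$\tau$ and $\nu_{F_q,m_q}(z)>0$. It
  also has a private slow processor, on which it takes time~$1/\rho$.
  These slow processors form its \emph{replica set}.
\end{itemize}
All other execution times are equal to~$H$. No time exceeds~$H$.

We let $d_k=0$ for all~$k$, and $\lambda_k=1/(2H)$ on slow processors.
A large task has $\theta_i=\frac12$. For a small task, $\theta_i$ is
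the failure probability obtained with $\rho$ executions on every
processor of its replica set. Homes have $\lambda_k=\min_i\theta_i/H$.
Thus one execution suffices for a large task, and one execution at home
suffices for a small task. In a reliable schedule of makespan less
than~$H$, a small task with no execution at home must have $\rho$
executions on every processor of its replica set. We then say that it
is \emph{away}.

Homes have speed~$1$, so their energy equals their load. The $N$ slow
processors have speed $\varphi=\gamma/(ND)$. Their total energy in a
schedule of makespan at most~$D$ is at most $ND\varphi^3\leq\gamma$.
All these numbers are rationals of polynomial size.

\paragraph{Completeness.}
Let $a$ satisfy all edges. Send $(u,l,z)$ away if $l=a(u)$ or
$z_{a(u)}=1$, and otherwise execute it once at home. Put the large task
of~$u$ on $A(u,a(u))$. Every home has load exactly~$1$, and every
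private processor has load at most~$1$.

Consider a test~$\tau$. All labels $a(u_q)$ are mapped to $a(v)$, so at
most one index~$q$ has $a(u_q)\in J(F_q)\cup\{l_q\}$. The small tasks
of this exceptional index put a load of at most $\gamma/\kappa$ on
$B(\tau,m)$. Those of any other index put a load
\[
  \frac{\gamma}{\kappa}\,\nu_{F_q,m_q}\bigl(z_{a(u_q)}=1\bigr)
  \leq\frac{\gamma}{\kappa}(\kappa+4\gamma),
\]
by Lemma~\ref{lem.entropy}. The total is at most $1+5\gamma/\kappa=D$.
Now choose $m$ with $m_q=a(u_q)$ for every non-exceptional~$q$. These
indices contribute nothing to $B(\tau,m)$, so the large task of~$\tau$
fits there. The instance is feasible, and
\begin{equation}
  \label{eq.yes}
  \Eopt\leq(1+\gamma)R|U| .
\end{equation}

\paragraph{Soundness.}
Suppose that no labeling satisfies more than a fraction~$\sigma$ of the
edges, and consider a reliable schedule of makespan less than~$H$. Let
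$F(u,l)$ be the set of $z$ such that $(u,l,z)$ is away. Let $U'$ be the
set of $u$ such that $\mu(F(u,l_u))\geq\gamma$ for some label~$l_u$. We
claim that $|U'|<\gamma|U|$.

Assume the contrary. Let $\Lambda_u=J(F(u,l_u))\cup\{l_u\}$ for
$u\in U'$, and $\Lambda_u=\emptyset$ otherwise. Draw $v\in V$
uniformly, and then $Q$ independent uniform neighbors $u_1,\dots,u_Q$.
By biregularity and Jensen's inequality, they all lie in~$U'$ with
probability at least~$\gamma^Q$.

Let $\zeta$ be the probability that $\pi_{u_1v}(\Lambda_{u_1})$ meets
$\pi_{u_2v}(\Lambda_{u_2})$. Label each $u$ by a random element
of~$\Lambda_u$. Independently, label each $v$ by the image of a random
element of the list of a random neighbor. Use any label when a list is
empty. This satisfies an expected fraction at least $\zeta/\ell^2$ of
the edges, so $\zeta\leq\sigma\ell^2$.

Since $Q^2\sigma\ell^2<\gamma^Q$, some outcome has all $u_q$ in~$U'$
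and pairwise disjoint images $\pi_{u_qv}(\Lambda_{u_q})$. These images
are not empty, so the $u_q$ are distinct. With $l_q=l_{u_q}$ and
$F_q=F(u_q,l_q)$, we obtain a test~$\tau$. Each $\nu_{F_q,m_q}$ is
supported on~$F_q$, that is, on tasks that are away. Small tasks
therefore put a load $Q\gamma/\kappa=1/\kappa$ on \emph{every}
processor $B(\tau,m)$. One of them also runs the large task of~$\tau$,
and has load at least~$H$. This contradiction proves the claim.

For $u\notin U'$, small tasks put a load of at least
$(1-\gamma)/(1-\kappa)$ on every home $A(u,l)$, and one of these homes
also runs a large task. Hence the makespan~$C$ and the energy~$E$ of
the schedule satisfy
\begin{equation}
  \label{eq.no}
  C\geq1+\frac{1-\gamma}{1-\kappa},
  \qquad
  E\geq\frac{(1-\gamma)^2}{1-\kappa}\,R|U| .
\end{equation}

\paragraph{Conclusion.}
If $\beta<3$, take $\kappa=\frac12$, and $\gamma$ small enough that
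$\beta(1+10\gamma)<3-2\gamma$. Then $\beta D<H$, and by~\eqref{eq.no}
there is no reliable schedule of makespan at most~$\beta D$ in the
soundness case.

If $\beta\geq3$ and $\alpha<\frac{\beta-1}{\beta-2}$, take a rational
$\kappa<\frac1{\beta-1}$ with $\alpha<\frac1{1-\kappa}$. Then take
$\gamma$ small enough that $\beta D<H$ and
$\alpha(1+\gamma)<(1-\gamma)^2/(1-\kappa)$. In the soundness case,
every reliable schedule of makespan at most~$\beta D$ has energy more
than $\alpha(1+\gamma)R|U|$.

In both cases, by~\eqref{eq.yes}, checking the output of an
$(\alpha,\beta)$-approximation algorithm distinguishes the two kinds of
\textsc{Label Cover} instances.
\end{proof}

\subsection{Characterization}
\label{sec.char}

Each task has $\rho$ \emph{slots} on each processor. A \emph{plan}
for~$T_i$ selects some of its slots and gives a speed to each. It is
reliable if its total score is at least~$L_i$. We first relax the
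problem by allowing a distribution over plans for each task.

\begin{lemma}
  \label{lem.lp}
  Fix $\varepsilon>0$. Given a feasible instance, we can compute, in
  time polynomial in its size and in~$\rho$, an explicit distribution
  over reliable plans for each task, such that each plan takes time at
  most~$D$ on each processor, each expected load is at most
  $(1+\varepsilon)D$, and the expected total energy~$E^*$ is at most
  $(1+\varepsilon)\Eopt$.
\end{lemma}

\begin{proof}
  Let $\varepsilon'>0$ satisfy $(1+\varepsilon')^5\leq1+\varepsilon$.
  In an optimal schedule, replace the speeds of a task on a processor
  by their mean. By convexity, no criterion gets worse. Then round each
  speed up to the next value $f_k^{\min}(1+\varepsilon')^j$, or
  to~$f_k^{\max}$. Only the energy gets worse, by a factor of at most
  $(1+\varepsilon')^2$. We may thus restrict plans to choose, on each
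  processor, one of polynomially many options of time at most~$D$.

  Given nonnegative prices for the energy and for the time of each
  processor, a cheapest reliable plan can be approximated within
  $1+\varepsilon'$ as for the knapsack problem. Guess the largest
  price~$C$ of an option in the best plan, discard dearer options, and
  round prices up to multiples of $\varepsilon'C/p$. Dynamic
  programming gives the largest score for each rounded total price.
  Scores are not rounded.

  We now use min--max resource sharing \cite{MRV11}. If the priced
  resource usage of each task can be minimized within
  $1+\varepsilon'$, that algorithm computes in polynomial time convex
  combinations of the returned plans whose largest resource usage is
  within $(1+\varepsilon')^2$ of the optimum. Our resources are the $p$
  loads divided by~$D$, and the energy divided by a guess~$B$. We try
  the polynomially many relevant powers of $1+\varepsilon'$ for~$B$,
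  and keep the smallest one for which all usages are at most
  $(1+\varepsilon')^2$. It satisfies $B\leq(1+\varepsilon')^3\Eopt$.
\end{proof}

From now on, we fix these distributions and \emph{take
$(1+\varepsilon)D$ as the unit of time}. Expected loads are at most~$1$,
and each plan takes time at most~$1$ on each processor.

Let $\omega$ be the random plan of a task. For a slot~$s$ of this task,
let $x_s$ be the probability that $\omega$ uses~$s$; slots with $x_s=0$
are ignored. Let $v_s$, $t_s$ and $e_s$ be the random score, time and
energy of~$\omega$ in~$s$, all zero if $s$ is not used. The \emph{mean
speed} of~$s$ is its expected speed given that it is used. By Jensen's
inequality, the score $\bar v_s$, time $\bar t_s$ and energy $\bar e_s$
of an execution at the mean speed satisfy
\begin{equation}
  \label{eq.mean}
  x_s\bar v_s\geq\Ex[v_s],\qquad
  x_s\bar t_s\leq\Ex[t_s],\qquad
  x_s\bar e_s\leq\Ex[e_s],\qquad
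  \bar t_s\leq1 .
\end{equation}

For $c\geq2$, a slot is \emph{$c$-heavy} if $x_s\geq1/c$, and
\emph{$c$-light} otherwise. For a $c$-heavy slot, let $G$ be an event
of probability exactly $1/c$ on which $s$ is used at its highest speeds
(a plan is split into two copies if needed). The \emph{$c$-speed}
of~$s$ is its expected speed given~$G$. Since $v_s$ takes its largest
values on~$G$, an execution at the $c$-speed has
\begin{equation}
  \label{eq.heavy}
  \text{time}\leq c\,\Ex[t_s],\qquad
  \text{energy}\leq c\,\Ex[e_s],\qquad
  \text{score}\geq\Ex[v_s\mid A]
\end{equation}
for every event~$A$ of probability at least~$1/c$.

We order the slots of each task once and for all by non-increasing
$\bar v_s$. A \emph{prefix} is an initial segment of one of these
orders. The next lemma is the rounding of \cite{ST93}, applied on the
side of the tasks as well as on that of the processors; see also
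\cite{BD05,BCKM13}. We write $y(I)=\sum_{s\in I}y_s$.

\begin{lemma}
  \label{lem.round}
  Given $y_s\in[0,1]$ for all slots, we can compute in polynomial time
  an explicit distribution over sets~$Z$ of slots, with
  $\Pr(s\in Z)=y_s$, such that every set~$Z$ in its support satisfies:
  \begin{enumerate}
  \item[(i)] $\lfloor y(I)\rfloor\leq|Z\cap I|\leq\lceil y(I)\rceil$
    for every prefix~$I$;
  \item[(ii)] on each processor,
    $\sum_{s\in Z}\bar t_s\leq1+\sum_sy_s\bar t_s$, both sums being
    restricted to the slots of that processor.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Order the slots of each processor by non-increasing $\bar t_s$.
  Consider the vectors~$z$ with entries in $[0,1]$ such that
  $\lfloor y(I)\rfloor\leq z(I)\leq\lceil y(I)\rceil$ whenever $I$ is a
  prefix or an initial segment of the order of a processor. These
  sets~$I$ form two laminar families, so the constraint matrix is
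  totally unimodular \cite[Chapter~41]{Schrijver03}. The polytope has
  integral vertices and contains~$y$, and we can write $y$ as a convex
  combination of vertices in polynomial time \cite{GLS88}. This gives
  the distribution and~(i).

  For~(ii), let $I_u$ be the set of slots of the processor with
  $\bar t_s>u$. The time of~$Z$ on this processor is
  $\int_0^1|Z\cap I_u|\,du\leq\int_0^1(y(I_u)+1)\,du$.
\end{proof}

We now characterize a family of reliable plans by counting conditions
alone. The factor~$2$ plays the same role as in the rounding of
knapsack-cover inequalities \cite{CFLP00}.

\begin{proposition}
  \label{prop.cover}
  Let $c\geq2$. For a prefix~$I$ of~$T_i$, let $X(I)$ be the sum of
  $x_s$ over the $c$-light slots of~$I$. Let $Z$ be a set of $c$-light
  slots of~$T_i$ with $|Z\cap I|\geq\lfloor2X(I)\rfloor$ for every such
  prefix. Then the plan that runs all $c$-heavy slots at their
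  $c$-speeds, and the slots of~$Z$ at their mean speeds, is reliable.
\end{proposition}

\begin{proof}
  Number the $c$-light slots $1,\dots,N$ in order, and let
  $X_j=x_1+\dots+x_j$. Define $\phi(u)=\bar v_j$ for
  $u\in(X_{j-1},X_j]$, and $\phi(u)=0$ for $u>X_N$. If $m$ is an
  integer and $m/2\in(X_{j-1},X_j]$, then $Z$ contains at least $m$ of
  the first $j$ slots, so its $m$-th largest score is at least
  $\phi(m/2)$. As $\phi$ is non-increasing,
  \[
    \sum_{s\in Z}\bar v_s\geq\sum_{m\geq1}\phi(m/2)
    \geq2\int_{1/2}^\infty\phi(u)\,du .
  \]

  Let $a_j$ be the fraction of $(X_{j-1},X_j]$ that lies in
  $(0,\frac12]$. Draw~$\omega$, and independently mark each light
  slot~$j$ that it uses with probability~$a_j$. The expected number of
  marks is at most~$\frac12$, so the event~$A$ that there is no mark
  has probability at least $\frac12\geq\frac1c$. By~\eqref{eq.mean},
  \[
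    \sum_{j=1}^N\Ex[v_j\mid A]\leq2\sum_{j=1}^N(1-a_j)\,\Ex[v_j]
    \leq2\int_{1/2}^\infty\phi(u)\,du\leq\sum_{s\in Z}\bar v_s .
  \]
  By~\eqref{eq.heavy}, each heavy slot contributes at least
  $\Ex[v_s\mid A]$. The score of our plan is therefore at least the
  expected score of~$\omega$ given~$A$. This is at least~$L_i$, since
  $\omega$ is always reliable.
\end{proof}

\subsection{Approximation algorithm at the makespan threshold}
\label{sec.23}

{\bf Sketch of the algorithm.} Run every $2$-heavy slot at its
$2$-speed. Apply Lemma~\ref{lem.round} with $y_s=2x_s$ on $2$-light
slots and $y_s=0$ elsewhere. In the support, choose the set~$Z$ that
minimizes $\sum_{s\in Z}\bar e_s$, and run its slots at their mean
speeds.

\begin{theorem}
  \label{thm.23}
  For every $\varepsilon>0$ and every $\rho\in\{1,2,\dots\}\cup\{\infty\}$,
  \tc{\rho} has a $(2+\varepsilon,3+\varepsilon)$-approximation
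  algorithm.
\end{theorem}

\begin{proof}
  If $\rho=\infty$, we replace it by~$\rho_0$. The schedule is reliable
  by Lemma~\ref{lem.round}(i) and Proposition~\ref{prop.cover}. By
  \eqref{eq.mean}, \eqref{eq.heavy} and Lemma~\ref{lem.round}(ii), the
  load of a processor is at most one plus twice its expected load,
  hence at most~$3$. The same inequalities bound the energy by $2E^*$
  on average over~$Z$, hence for the chosen set. It remains to rescale
  the parameter~$\varepsilon$ of Lemma~\ref{lem.lp}.
\end{proof}

\subsection{Approximation algorithm for larger relaxations}
\label{sec.curve}

{\bf Sketch of the algorithm.} Drawing the plans independently preserves
the expected energy, but overloads a few processors. We cannot simply
reject the plans that touch them, since a plan with very many replicas
may always do so. We therefore proceed in four steps, with
$c\approx\beta-1$.
\begin{enumerate}
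\item We \emph{reserve} slots that can all be used together within a
  makespan of $c+1$.
\item Inside the reserve, we build a reliable \emph{fallback} schedule
  of makespan at most~$5$.
\item We modify the random plans so that they use a bounded expected
  number of unreserved slots. This discards about a fraction $1/c$ of
  the plans, and costs a factor of about
  $\frac{c}{c-1}\approx1+\frac1{\beta-2}$.
\item We select one modified plan per task. The rare tasks that then
  depend on an overloaded processor move to the fallback schedule.
\end{enumerate}

\begin{theorem}
  \label{thm.curve}
  For every integer $\rho\geq1$, there is $\beta_0$ such that, for
  every fixed $\beta\geq\beta_0$, \tc{\rho} has a
  $\bigl(1+\frac1{\beta-2}+\beta^{-\beta/(5\rho)},\,\beta\bigr)$-approximation
  algorithm.
\end{theorem}

The last step uses a pessimistic estimator \cite{Raghavan88}, in the
following form.

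\begin{lemma}
  \label{lem.select}
  Suppose that each task has an explicit distribution over plans, that
  each plan takes time at most~$\Delta$ on each processor, and that
  expected loads are at most~$3$. Let each execution of each plan carry
  a nonnegative \emph{penalty}. Let $\mathcal E$ and $\mathcal G$ be
  the expected total energy and the expected total penalty. Let $b>3$
  and $\delta=(3e/b)^{b/\Delta}$, and call a processor
  \emph{overloaded} if its load exceeds $b+\Delta$. In polynomial time,
  we can select one plan per task so that the total energy, plus the
  penalties of the executions on overloaded processors, is at most
  $\mathcal E+\delta\mathcal G$.
\end{lemma}

\begin{proof}
  Draw the plans independently. Let $t_{ik}$ and $g_{ik}$ be the total
  time and penalty of $T_i$ on~$P_k$. With $a=b/3$, let
  \[
    Y_{ik}=a^{-b/\Delta}\prod_{j\neq i}a^{t_{jk}/\Delta}.
  \]
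  If $P_k$ is overloaded, then $Y_{ik}\geq1$ for every~$i$. The
  inequality $a^u\leq1+(a-1)u$ on $[0,1]$ gives
  $\Ex[Y_{ik}]\leq a^{-b/\Delta}e^{3(a-1)/\Delta}\leq\delta$.

  Let $\Phi$ be the total energy plus $\sum_{i,k}g_{ik}Y_{ik}$. It
  bounds the quantity in the statement. Since $g_{ik}$ and $Y_{ik}$ are
  independent, $\Ex[\Phi]\leq\mathcal E+\delta\mathcal G$. Each term
  of~$\Phi$ is a product over tasks, so its conditional expectations
  can be computed. We fix the plans one at a time without increasing
  the conditional expectation of~$\Phi$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm.curve}}]
Apply Lemma~\ref{lem.lp} with $\varepsilon=\beta^{-\beta}$, and let
$c=\beta/(1+\varepsilon)-1$. In our unit of time, the makespan must be
at most $c+1$. Define
\begin{gather*}
  b=c-4-\rho,\qquad \delta=(3e/b)^{b/\rho},\qquad \eta=\delta^{1/4},\\
  M=2c\,\eta^{-3},\qquad \xi=\frac{1+\eta}{c(1-\eta)} .
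\end{gather*}
For $\beta$ large enough, we have $b>3$, $c\geq10$ and
$\eta\leq\frac1{10}$, so that $\xi\leq\frac{11}{9c}<\frac12$. Unless
stated otherwise, heavy and light mean $c$-heavy and $c$-light.

\paragraph{Step 1: the reserve.}
Apply Lemma~\ref{lem.round} with $y_s=cx_s$ on light slots and $y_s=0$
elsewhere, and let $Z$ be the resulting random set. The reserved slots
are the heavy slots and those of~$Z$. A heavy slot gets a time
\emph{allowance} $c\,\Ex[t_s]$, and a slot of~$Z$ gets an
allowance~$\bar t_s$. By \eqref{eq.mean} and Lemma~\ref{lem.round}(ii),
the allowances on a processor add up to at most $c+1$. By
\eqref{eq.mean}, every reserved slot fits its allowance when it runs at
its mean speed or faster.

\paragraph{Step 2: the fallback schedule.}
Given~$Z$, apply Lemma~\ref{lem.round} again, with
\[
  y'_s=\begin{cases}
    3/c & \text{if } s\in Z,\\
    3x_s & \text{if } 1/c\leq x_s<1/3,\\
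    0 & \text{otherwise.}
  \end{cases}
\]
The fallback schedule runs the selected slots at their mean speeds, and
all $3$-heavy slots at their $3$-speeds.

Consider a prefix~$I$, and let $X$ be the sum of $x_s$ over its
$3$-light slots. Property~(i) of~$Z$ gives
$y'(I)\geq3X-3/c\geq3X-\frac12$. This is at least $2X$ if
$X\geq\frac12$, and otherwise $\lfloor2X\rfloor=0$. So the fallback
schedule is reliable, by Proposition~\ref{prop.cover} with
parameter~$3$.

It uses only reserved slots, each within its allowance. For a $3$-light
reserved slot, $y'_s\bar t_s$ is at most $3/c$ times the allowance, and
the same bound holds for the time of a $3$-heavy slot. Its makespan is
therefore at most $\frac3c(c+1)+1\leq5$. Let $B_i$ be the energy
of~$T_i$ in this schedule. Over both roundings, each $3$-light slot is
selected with probability~$3x_s$, so
\begin{equation}
  \label{eq.fallback}
  \Ex\Bigl[\sum_iB_i\Bigr]\leq3E^* .
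\end{equation}

The two roundings have polynomially many outcomes. We run Steps 3 and~4
for each of them, and return the schedule of least energy. It thus
suffices to bound the energy on average over these outcomes.

\paragraph{Step 3: the modified plans.}
Fix a task, and number its light slots $1,\dots,N$ in order. For
$0\leq j\leq N$, let
\[
  X_j=\sum_{s\leq j}x_s,\qquad W_j=\sum_{s>j}x_s\bar v_s,
\]
and let $\bar v_{N+1}=0$. We choose below an index~$j$ with
$X_j\leq M$, which does not depend on~$Z$. Slots $1,\dots,j$ form the
\emph{head}, and the other light slots form the \emph{tail}. Let
$r(\omega)$ be the score of the plan~$\omega$ in the tail. By
\eqref{eq.mean}, $\Ex[r(\omega)]\leq W_j$.

We declare some plans \emph{bad}. In any other plan, we \emph{keep} the
executions in heavy slots and in the head, and delete those in the
tail. We then \emph{add} free slots of~$Z$, at their mean speeds, with
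a total score of at least $r(\omega)$. The result is a reliable plan.
We do this so that, for every fixed~$Z$:
\begin{enumerate}
\item[(a)] $\omega$ is bad with probability at most~$\xi$;
\item[(b)] the probability that $\omega$ is not bad and that a given
  $s\in Z$ is added is at most $\xi$ if $s$ is in the tail, and at most
  $\eta/c$ if $s$ is in the head.
\end{enumerate}

\emph{Case 1: some $j$ has $X_j\leq M$ and $\bar v_{j+1}\leq\eta W_j$.}
Take such a~$j$. If $j=N$, the tail is empty and there is nothing to
do. Otherwise, let $S$ be the total score of the tail slots of~$Z$. For
each $s>j$, property~(i) shows that $Z$ contains at least
$c(X_s-X_j)-2$ of the slots $j+1,\dots,s$. Multiplying by
$\bar v_s-\bar v_{s+1}$ and summing over~$s$, we get
\[
  S\geq cW_j-2\bar v_{j+1}\geq c(1-\eta)W_j .
\]
Declare $\omega$ bad if $r(\omega)>S$. Markov's inequality gives~(a).

Lay the tail slots of~$Z$ around a circle of length~$S$, each with a
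length equal to its score. If $\omega$ is not bad, add the slots met by
a uniformly placed arc of length $r(\omega)$. Their total score is at
least $r(\omega)$, and slot~$s$ is met with probability at most
$(r(\omega)+\bar v_s)/S$. The expectation of this bound is at most
$(1+\eta)W_j/S\leq\xi$, which gives~(b).

\emph{Case 2: there is no such index.} Then $X_N>M$. Let $j<N$ be the
largest index with $X_j\leq M$, and let $h$ be the smallest index with
$X_h\geq2\eta^{-2}$. We have $h\leq j$ and
$X_{j+1}-X_{h-1}\geq c\,\eta^{-3}$. The condition of Case~1 fails at
$h-1$ and at~$j$, so
\[
  \bar v_h>\eta W_{h-1}\geq\eta\,(X_{j+1}-X_{h-1})\,\bar v_{j+1}
  >\frac c\eta\,W_j .
\]
Let $Z'=Z\cap\{1,\dots,h\}$. By~(i),
$|Z'|\geq\lfloor2c\,\eta^{-2}\rfloor\geq c\,\eta^{-2}$.

Declare $\omega$ bad if $r(\omega)>\bar v_h$, or if $\omega$ uses more
than $(1-\eta)|Z'|$ slots of~$Z'$. These slots are light, so $\omega$
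uses at most $|Z'|/c$ of them on average. By Markov's inequality,
$\omega$ is bad with probability at most
$\frac\eta c+\frac1{c(1-\eta)}\leq\xi$, which gives~(a).

If $\omega$ is not bad, add one slot chosen uniformly among those
of~$Z'$ that $\omega$ does not use. Its score is at least
$\bar v_h\geq r(\omega)$. A given slot is added with probability at
most $1/(\eta|Z'|)\leq\eta/c$, which gives~(b).

In both cases, the \emph{modified plan} is obtained by drawing $\omega$
conditioned on not being bad, and changing it as above. Its
distribution has polynomial support, and it takes time at most~$\rho$
on each processor. By (a) and~(b), for every fixed~$Z$, the expected
load of a processor is at most
\[
  \frac{1+\xi(c+1)}{1-\xi}\leq3,
\]
and the expected energy of the task is at most
\[
  \frac1{1-\xi}\Bigl(\sum_{s\notin\text{tail}}\Ex[e_s]
  +\xi\sum_{s\in Z\cap\text{tail}}\bar e_s
  +\frac\eta c\sum_{s\in Z\cap\text{head}}\bar e_s\Bigr).
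\]
Now $\Pr(s\in Z)\,\bar e_s\leq c\,\Ex[e_s]$, and $1+\eta\leq c\xi$. On
average over~$Z$, the expected total energy of the modified plans is
therefore at most
\begin{equation}
  \label{eq.modified}
  \frac{c\xi}{1-\xi}\,E^*=\Bigl(\frac c{c-1}+O(\eta)\Bigr)E^* .
\end{equation}

\paragraph{Step 4: selection and repair.}
A kept execution of~$T_i$ gets the penalty $\bar e_s$ if its slot~$s$
is heavy, and the penalty~$B_i$ if it is in the head. Added executions
get no penalty. A modified plan keeps on average at most
$X_j/(1-\xi)\leq2M$ executions in the head. Hence
$\mathcal G\leq2E^*+2M\sum_iB_i$.

Apply Lemma~\ref{lem.select} with $\Delta=\rho$, so that a processor is
overloaded if its load exceeds $c-4$. We make two repairs, with respect
to this fixed set of overloaded processors.
\begin{itemize}
\item A task with a kept head execution on an overloaded processor
  abandons its whole plan, and takes its plan from the fallback
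  schedule.
\item For the other tasks, each heavy execution on an overloaded
  processor is raised to its mean speed if it is slower.
\end{itemize}
All plans remain reliable, and each slot holds at most one execution.
The energy grows by at most the penalties on overloaded processors.

On an overloaded processor, every execution now lies in a reserved slot
and fits its allowance, so the load is at most $c+1$. Any other
processor receives a load of at most~$5$ from the fallback schedule,
and ends with at most $(c-4)+5=c+1$.

\paragraph{Conclusion.}
By~\eqref{eq.fallback}, the average of $\delta\mathcal G$ is at most
$\delta(2+6M)E^*\leq14c\eta E^*$. With~\eqref{eq.modified}, the best
outcome has energy at most
\[
  \Bigl(1+\frac1{c-1}+O(c\eta)\Bigr)(1+\varepsilon)\Eopt
  =\Bigl(1+\frac1{\beta-2}+O(\beta\eta+\varepsilon)\Bigr)\Eopt .
\]
For fixed~$\rho$, we have $\eta=\beta^{-(1/4-o(1))\beta/\rho}$ as
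$\beta$ grows. The error term is thus at most
$\beta^{-\beta/(5\rho)}$ for $\beta$ large enough.
\end{proof}

\section{Unbounded re-execution}
\label{sec.unbounded}

In the instances of Theorem~\ref{thm.hard}, a task that loses one
processor of its replica set cannot compensate on the others. With
$\rho=\infty$ it can, and this changes the trade-off.

\medskip
{\bf Sketch of the algorithm.} We select one plan per task, and cancel
all executions on overloaded processors. A task that lost little
repeats some of its surviving executions. Any other task moves to the
schedule of Theorem~\ref{thm.23}.

\begin{theorem}
  \label{thm.inf}
  For every large enough fixed~$\beta$, \tc{\infty} has a
  $(1+\beta^{-\beta/5},\beta)$-approximation algorithm.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.lp} with $\rho=\rho_0$ and
$\varepsilon=\beta^{-\beta}$. The proof of Theorem~\ref{thm.23} gives a
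reliable fallback schedule of makespan at most~$3$, in which the tasks
have energies~$B_i$ with $\sum_iB_i\leq2E^*$. Let $b=\beta/2-3$,
$\delta=(3e/b)^b$ and $K=\delta^{-1/2}$. We take $\beta$ large enough
that $b>3$ and $K\geq2$.

In a plan~$\omega$ of~$T_i$, of energy $E(\omega)$, call an execution
\emph{costly} if its energy exceeds $E(\omega)/K$, and \emph{cheap}
otherwise. Let $S(\omega)$ be the total score of the cheap executions.
A costly execution gets the penalty~$B_i$, and a cheap one of score~$v$
gets the penalty $KB_iv/S(\omega)$. There are fewer than $K$ costly
executions, so the penalties of a plan add up to at most $2KB_i$.

Apply Lemma~\ref{lem.select} with $\Delta=1$, and cancel all executions
on overloaded processors. If the cancelled executions of~$T_i$ have a
total penalty of at least~$B_i$, the task moves to the fallback
schedule, and this penalty pays for it.

Otherwise, the task has lost no costly execution, and it has lost a
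score of less than $S(\omega)/K$. Its surviving cheap executions have a
score of at least $(1-1/K)S(\omega)$. We repeat them, once each and by
non-decreasing ratio of energy to score, until the loss is made up.
Apart from the last one, the repeated executions hold at most a
fraction $1/(K-1)$ of the surviving cheap score. By the choice of the
order, they consume at most $E(\omega)/(K-1)$. The last one consumes at
most $E(\omega)/K$.

The schedule is reliable. Its makespan is at most
$2(b+1)+3=\beta-1\leq\beta/(1+\varepsilon)$, as required. Its energy is
at most
\[
  \Bigl(1+\frac2{K-1}\Bigr)(1+4K\delta)\,E^*
  \leq\bigl(1+O(\sqrt\delta+\varepsilon)\bigr)\Eopt .
\]
Since $\sqrt\delta=\beta^{-(1/4-o(1))\beta}$, the result follows.
\end{proof}

\section{Conclusion}

We have studied the tri-criteria problem for independent tasks on
unrelated processors, with any number of replicas. When the number of
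executions per processor is bounded by a constant, and unless P=NP, the
threshold for the makespan is~$3$, and the best energy ratio tends
to~$2$ at this threshold. For a large relaxation~$\beta$, the best
energy ratio is $1+\frac1{\beta-2}$, up to an additive
$\beta^{-\beta/(5\rho)}$. Unlimited re-execution brings it down to at
most $1+\beta^{-\beta/5}$.

Two gaps remain. For finite~$\rho$, we do not know whether
$1+\frac1{\beta-2}$ can be approached for every $\beta>3$: between $3$
and~$\beta_0$, our only stated upper bound is $2+\varepsilon$. For
$\rho=\infty$, the threshold for the makespan lies between $2$ and~$3$.
The upper bound is Theorem~\ref{thm.23}. The lower bound follows from
\textsc{3-Partition}, with unit times, $D=1$, and the numbers to be
partitioned as scores. It would also be interesting to treat the
expected energy of \cite{Han20}, where the remaining replicas of a task
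are cancelled as soon as one succeeds.

\begin{thebibliography}{99}

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and
  M.~Szegedy. Proof verification and the hardness of approximation
  problems. \emph{J. ACM}, 45(3), 1998.

\bibitem{Assayad11} I.~Assayad, A.~Girault, and H.~Kalla. Tradeoff
  exploration between reliability, power consumption, and execution
  time. In \emph{SAFECOMP}, 2011.

\bibitem{AB12} G.~Aupy and A.~Benoit. Approximation algorithms for
  energy, reliability and makespan optimization problems.
  arXiv:1210.4673, 2012.

\bibitem{ABR11} G.~Aupy, A.~Benoit, and Y.~Robert. Energy-aware
  scheduling under reliability and makespan constraints.
  arXiv:1111.5528, 2011.

\bibitem{AGH17} P.~Austrin, V.~Guruswami, and J.~H{\aa}stad.
  $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM J. Comput.}, 46(5), 2017.

\bibitem{APV26} Y.~Azar, D.~Panigrahi, and O.~Vardi. Approximation
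  barriers for directed Steiner tree, Santa Claus, and unrelated
  machine makespan. arXiv:2612.30711, 2026.

\bibitem{Baker77} A.~Baker. The theory of linear forms in logarithms.
  In \emph{Transcendence Theory: Advances and Applications}. Academic
  Press, 1977.

\bibitem{BS06} N.~Bansal and M.~Sviridenko. The Santa Claus problem. In
  \emph{STOC}, 2006.

\bibitem{BRS25} S.~Barman, S.~Rammohan, and A.~Sethia. Exact maximin
  share fairness via adjusted supply. Preprint, 2025.

\bibitem{BD05} I.~Bez\'akov\'a and V.~Dani. Allocating indivisible
  goods. \emph{SIGecom Exchanges}, 5(3), 2005.

\bibitem{BCKM13} E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom.
  Designing random allocation mechanisms: theory and applications.
  \emph{Amer. Econ. Rev.}, 103(2), 2013.

\bibitem{CFLP00} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A.
  Phillips. Strengthening integrality gaps for capacitated network
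  design and covering problems. In \emph{SODA}, 2000.

\bibitem{Correa15} J.~Correa, A.~Marchetti-Spaccamela, J.~Matuschke,
  L.~Stougie, O.~Svensson, V.~Verdugo, and J.~Verschae. Strong LP
  formulations for scheduling splittable jobs on unrelated machines.
  \emph{Math. Program.}, 154, 2015.

\bibitem{CDFKS08} C.~Crutchfield, Z.~Dzunic, J.~T. Fineman, D.~R.
  Karger, and J.~H. Scott. Improved approximations for multiprocessor
  scheduling under uncertainty. arXiv:0802.2418, 2008.

\bibitem{DS05} I.~Dinur and S.~Safra. On the hardness of approximating
  minimum vertex cover. \emph{Ann. of Math.}, 162(1), 2005.

\bibitem{Feige98} U.~Feige. A threshold of $\ln n$ for approximating
  set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem{FMP19} D.~Fotakis, J.~Matuschke, and O.~Papadigenopoulos.
  Malleable scheduling beyond identical machines. arXiv:1903.11016,
  2019.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
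  \emph{Geometric Algorithms and Combinatorial Optimization}. Springer,
  1988.

\bibitem{GL18} V.~Guruswami and E.~Lee. Strong inapproximability
  results on balanced rainbow-colorable hypergraphs.
  \emph{Combinatorica}, 38(3), 2018.

\bibitem{Han20} L.~Han, Y.~Gao, J.~Liu, Y.~Robert, and F.~Vivien.
  Energy-aware strategies for reliability-oriented real-time task
  allocation on heterogeneous platforms. In \emph{ICPP}, 2020.

\bibitem{Haque17} M.~A. Haque, H.~Aydin, and D.~Zhu. On reliability
  management of energy-aware real-time systems through task
  replication. \emph{IEEE Trans. Parallel Distrib. Syst.}, 28(3), 2017.

\bibitem{IMR14} R.~Impagliazzo, C.~Moore, and A.~Russell. An entropic
  proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28(1),
  2014.

\bibitem{LST90} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
  Approximation algorithms for scheduling unrelated parallel machines.
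  \emph{Math. Program.}, 46, 1990.

\bibitem{LR07} G.~Lin and R.~Rajaraman. Approximation algorithms for
  multiprocessor scheduling under uncertainty. In \emph{SPAA}, 2007.

\bibitem{LV92} J.-H. Lin and J.~S. Vitter. $\varepsilon$-approximations
  with minimum packing constraint violation. In \emph{STOC}, 1992.

\bibitem{MRV11} D.~M\"uller, K.~Radke, and J.~Vygen. Faster min--max
  resource sharing in theory and practice. \emph{Math. Program.
  Comput.}, 3(1), 2011.

\bibitem{Raghavan88} P.~Raghavan. Probabilistic construction of
  deterministic algorithms: approximating packing integer programs.
  \emph{J. Comput. Syst. Sci.}, 37(2), 1988.

\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J.
  Comput.}, 27(3), 1998.

\bibitem{Schrijver03} A.~Schrijver. \emph{Combinatorial Optimization:
  Polyhedra and Efficiency}. Springer, 2003.

\bibitem{ST93} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm
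  for the generalized assignment problem. \emph{Math. Program.}, 62,
  1993.

\bibitem{Zhu04} D.~Zhu, R.~Melhem, and D.~Moss\'e. The effects of
  energy management on reliability in real-time embedded systems. In
  \emph{ICCAD}, 2004.

\end{thebibliography}

\end{document}
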